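# Ambiguity Identifies the Latent Space: Probabilistic Contrastive Learning without a Model of the Positive Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees that contrastive learning recovers the latent geometry rely on a known form for the distribution of positive pairs. For unambiguous inputs some such knowledge is unavoidable, because a learned similarity function can undo any bijection of the latent space. We prove that it becomes unnecessary when inputs vary in their ambiguity. Suppose that the true posteriors are von Mises–Fisher distributions of varying direction and concentration. Then an optimal probabilistic encoder with a freely learned similarity function recovers them up to a rotation, including their exact aleatoric uncertainty. The prior and the positive conditional are unknown, and the latter only has to be statistically complete. The result extends to all exponential families on compact irreducible algebraic sets, including multi-modal ones, and identifies the latent space itself. For positives defined by class labels we find the exact threshold: on the sphere in $\mathbb R^D$, $D+2$ classes generically suffice and $D+1$ never do.

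## 1. Introduction

Contrastive learning can invert a data-generating process. Zimmermann et al. (2021) showed this for injective generators. Kirchhof et al. (2023) extended it to ambiguous inputs: their MCInfoNCE loss recovers von Mises–Fisher (vMF) posteriors, and with them the aleatoric uncertainty of each input. Both spherical results take the latents to be uniform and the positives to be isotropic vMF perturbations. Kirchhof et al. also need the concentration $\kappa_{\rm pos}$ of this perturbation to be known.

Real positives are crops, later video frames, or members of the same class. Their latent distribution is unknown and need not be isotropic (Rusak et al., 2025). This is a particular problem for uncertainty estimation. Two positive images can differ because their latents differ, or because the images are ambiguous. If the first source of variation is unknown, it is unclear whether the second can be measured at all.

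An obvious remedy is to learn the similarity function, or *critic*, together with the encoder. For point embeddings this destroys identifiability. Composing the encoder with any bijection, and the critic with its inverse, leaves the loss unchanged.

This work shows that probabilistic embeddings behave differently. Write a vMF posterior in its natural parameter $\eta=\kappa\mu\in\mathbb R^D$. Whatever function is averaged over this posterior, the unnormalized average solves the Helmholtz equation $\Delta u=u$ in $\eta$, because the latents satisfy $\|z\|^2=1$. When $\kappa$ varies along with $\mu$, the data are rich enough to reveal this equation. A critic can change which solutions appear, but it cannot change the equation. The encoder must therefore use coordinates in which the equation has the same form, and we show that only rotations remain.

There are three contributions. **(1)** We prove that pairs alone identify vMF posteriors up to a rotation, for any prior and any complete positive conditional (Corollary 4.5). **(2)** We derive this from a theorem for algebraic exponential families, which covers multi-modal posteriors and also identifies the latent space (Theorem 4.4). **(3)** We determine exactly how many classes are needed when positives are defined by labels (Theorem 4.7). The paper is theoretical and contains no experiments.

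## 2. Related Works

**Nonlinear ICA.** The positive conditional of Zimmermann et al. (2021) has been generalized to other distance-based forms (Matthes et al., 2023), to anisotropic ones (Rusak et al., 2025), and to restricted supports (Zaliaduonis et al., 2026). Khemakhem et al. (2020) use an exponential-family prior indexed by an auxiliary variable, and Reizinger et al. (2025) treat classification with a linear head. In these works the geometry is supplied by the form of the conditional or of the head. We leave both free.

**Noisy Measurements.** Completeness is a standard assumption for nonparametric measurement models (Hu & Schennach, 2008; Zheng et al., 2025). Those results use three measurements and need a normalization or further structure to fix the latent coordinates. Cui & Xu (2026) allow an unrestricted latent distribution and obtain approximate identification as the number of observed items grows. Our identification is exact and uses two views.

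**Probabilistic Embeddings.** The closest result is that of Kirchhof et al. (2023). We adopt their device of specifying a generative process through its posteriors. Their theorem permits constant uncertainty and ours permits unknown positives, so neither contains the other. Averaging a match score over embeddings goes back to Oh et al. (2019). Tosh et al. (2021) observed that contrastive scores against fixed landmarks are linear in the posterior, and we use this observation.

Our models are close to recognition-parametrised models (Walker et al., 2023). A recent preprint (arXiv:2612.49199) gives sufficient conditions for the identifiability of exponential-family models of that kind. We have not been able to compare its hypotheses with ours, and we claim no priority for affine identifiability in the cases it covers.

**Symmetries of Differential Equations.** Maps that preserve solutions of a second-order equation are classical (Miller, 1977; Fuglede, 1978; Ishihara, 1979). Our rigidity proof uses the vanishing of the first prolongation of $\mathfrak{so}(n)$ (Kobayashi, 1972). Our threshold proof combines a tangent-space argument in the spirit of Terracini (1911) with a standard filtration argument for differential operators (Hotta et al., 2008).

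## 3. Probabilistic Generative Processes with Unknown Positives

This section defines the posteriors and the positives that we allow.

**Posteriors.** A *family* is given by a finite measure $\nu$ on $\mathbb R^n$ whose support $\mathcal Z$ is compact and lies in no affine hyperplane. Its members are

$$P_\eta(dz)=p_\eta(z)\,\nu(dz),\qquad p_\eta(z)=\frac{e^{\eta^\top z}}{A(\eta)},\qquad A(\eta)=\int e^{\eta^\top z}\,\nu(dz),\qquad \eta\in\mathbb R^n. \tag{1}$$

Let $I$ be the ideal of real polynomials that vanish on $\mathcal Z$. The family is *algebraic* if $I$ is prime and its real zero set $V\supseteq\mathcal Z$ is compact. Let $H(k)$ be the dimension of the space of functions on $\mathcal Z$ given by polynomials of degree at most $k$. The sequence $H$ measures the size of the family, and $H(1)=n+1$.

The following families are algebraic. Throughout, $D\ge2$.

- **vMF.** Here $\nu$ is uniform on $\mathcal S^{D-1}$, $\eta=\kappa\mu$, and $I$ is generated by $\|z\|^2-1$.
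- **Log-polynomial densities of degree $L$ on the sphere.** Embed the sphere by a basis $t(z)$ of the spherical harmonics of degrees $1,\dots,L$. For $L=2$ these are the Fisher–Bingham distributions, which can be anisotropic and bimodal. As $L$ grows they approximate every positive continuous density (cf. Cohen & Welling, 2015).
- **Other latent spaces.** Examples are products of von Mises distributions on a torus and matrix Fisher distributions on $SO(3)$.

In each case $I$ is prime because $\mathcal Z$ is a connected analytic manifold.

A generative process consists of a distribution $P(dx)$ of inputs and posteriors $P(dz\mid x)=P_{\eta(x)}(dz)$, where $\eta(\cdot)$ is measurable. These determine the prior $\pi=\mathbb E\,P_{\eta(x)}$ and the likelihood $P(dx\mid z)$. We do not require $\pi$ to be uniform.

**Positives.** Given the latent $z$ of an anchor $x$, we draw

$$z^+\sim s(z,z^+)\,\pi(dz^+),\qquad x^+\sim P(dx\mid z^+),\qquad x_1^-,\dots,x_M^-\overset{\text{i.i.d.}}{\sim}P(dx). \tag{2}$$

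The transition density $s$ is unknown. It need not be continuous, symmetric or stationary. By Bayes' rule, $(x,x^+)$ has density $h(\eta(x),\eta(x^+))$ with respect to $P\otimes P$, where

$$h(\eta,\eta')=\iint s(z,z')\,P_\eta(dz)\,P_{\eta'}(dz'). \tag{3}$$

This corresponds to the expected positivity of Kirchhof et al. The density $d\pi/d\nu$ is bounded below, so $s\in L^1(\nu\otimes\nu)$. Hence $h$ is positive and real analytic.

**Assumptions.**

- **(A1)** The true family is algebraic.
- **(A2)** *Varying ambiguity.* The random vector $\eta(x)$ has a Lebesgue density on $\mathbb R^n$.
- **(A3)** *Completeness.* If $\phi$ is bounded and $\mathbb E[\phi(z^+)\mid z]=0$ almost surely, then $\phi=0$ $\pi$-almost everywhere.

For vMF posteriors, (A2) says that $(\mu(x),\kappa(x))$ has a joint density. The two may be dependent and may be confined to an arbitrarily small region. For example, let $z$ be uniform on the sphere and let $x=g(z+\sigma\varepsilon)$, with standard Gaussian $\varepsilon$ and injective $g$. Then the posteriors are vMF with $\eta=(z+\sigma\varepsilon)/\sigma^2$, and (A2) holds.

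Assumption (A3) carries no geometric information. It is preserved when either argument of $s$ is scrambled by a $\pi$-preserving bijection. On the sphere it holds for every conditional proportional to $b(z^+)e^{z^\top\Lambda z^+}dz^+$, with $\Lambda$ invertible and $b$ positive and bounded. To see this, note that $u(\eta)=\int e^{\eta^\top z'}b(z')\phi(z')\,dz'$ solves $\Delta u=u$. If it vanishes on the ellipsoid $\Lambda^\top\mathcal S^{D-1}$, then it vanishes identically by the maximum principle and analyticity. This covers the spherical conditionals of Zimmermann et al., Kirchhof et al. and Rusak et al.

## 4. Probabilistic Contrastive Learning with a Learned Critic

This section states the results. The proofs are in Appendix A.

### 4.1 The Loss

A *model* has three parts:

- a family $\hat\nu$ on $\mathbb R^{\hat n}$, not necessarily algebraic;
- a measurable encoder $\hat\eta(x)$, which predicts $Q(\cdot\mid x)=\hat P_{\hat\eta(x)}$;
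- a nonzero critic $\hat s\ge0$ in $L^1(\hat\nu\otimes\hat\nu)$.

Hats mark the model's versions of the objects in Section 3. The model scores a pair by $S(x,y)=\hat h(\hat\eta(x),\hat\eta(y))$, the mean of the critic over the two embeddings.

We consider two losses. The first is InfoNCE (Oord et al., 2018) with this score and any fixed number $M\ge1$ of negatives:

$$\mathcal L_M=-\mathbb E\log\frac{S(x,x^+)}{S(x,x^+)+\sum_{m=1}^M S(x,x_m^-)}. \tag{4}$$

The second is the limiting MCInfoNCE loss, with the fixed critic $e^{\kappa_{\rm pos}z^\top z'}$ replaced by $\hat s$:

$$\mathcal L_\infty=\lim_{M\to\infty}-\mathbb E\log\mathbb E_Q\left[\frac{\hat s(z,z^+)}{\frac1M\hat s(z,z^+)+\frac1M\sum_{m=1}^M\hat s(z,z^-_m)}\right]. \tag{5}$$

The inner expectation draws the latents independently from the predicted posteriors. Whenever we use $\mathcal L_\infty$, we assume that $s$ and all critics are bounded above and away from zero.

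### 4.2 Provably Learning the Posteriors and the Latent Space

The argument has three steps. Minimizing the loss matches the expected positivities (Proposition 4.1). This forces the encoder to be, piecewise, an analytic change of coordinates (Proposition 4.2). That change of coordinates must preserve a system of differential equations, which forces it to be affine (Proposition 4.3).

Call a model *optimal* if there is a function $\omega>0$ such that

$$S(x,y)=\omega(x)\,h(\eta(x),\eta(y))\qquad\text{for $P\otimes P$-almost all }(x,y). \tag{6}$$

**Proposition 4.1** (Minimizers match the expected positivity). *The true model minimizes both losses. The minimizers of $\mathcal L_M$ are exactly the optimal models. Every minimizer of $\mathcal L_\infty$ becomes optimal after a normalization of its critic.*

This step is standard (cf. Ma & Collins, 2018). The normalization leaves the encoder unchanged, so our conclusions about optimal models apply to both losses.

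Fixing countably many anchors in (6) gives identities of the form $F(\eta(x))=\hat F(\hat\eta(x))$ with analytic $F$ and $\hat F$. These make the encoder regular, although we only assumed it to be measurable.

**Proposition 4.2** (Analytic charts). *Let $F$ and $\hat F$ be maps with countably many analytic components, defined on connected open subsets of $\mathbb R^n$ and $\mathbb R^{\hat n}$. Suppose that $dF$ has rank $n$ somewhere, that (A2) holds, and that $F(\eta(x))=\hat F(\hat\eta(x))$ almost surely. Then $\hat n\ge n$.*

*If $\hat n=n$, there are countably many analytic diffeomorphisms $\psi:\hat U\to U$ between connected open sets, called charts, with the following properties. For each chart, $F$ is an immersion on $U$ and $F\circ\psi=\hat F$ on $\hat U$. Almost surely, $\eta(x)=\psi(\hat\eta(x))$ for one of the charts.*

Call an analytic function $u$ a *solution* for a family if $p(\partial)u=0$ for all $p\in I$. Every unnormalized posterior mean $\int e^{\eta^\top z}g(z)\,\nu(dz)$ is a solution, because $p(\partial)$ multiplies the integrand by $p(z)=0$. For the vMF family, the solutions are those of $\Delta u=u$. A chart transports functions by

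$$\Psi u=w\cdot(u\circ\psi),\qquad w=\frac{\hat A}{A\circ\psi}. \tag{7}$$

**Proposition 4.3** (Rigidity). *Take two families on $\mathbb R^n$, the first of them algebraic, and an analytic diffeomorphism $\psi:\hat U\to U$ between connected open sets. Suppose that $\Psi$ maps the solutions on $U$ for the first family bijectively to the solutions on $\hat U$ for the second. Then $\psi$ is affine, and there is an invertible affine map $T$ such that $\hat P_{\hat\eta}=T_*P_{\psi(\hat\eta)}$ for all $\hat\eta\in\mathbb R^n$.*

Completeness ensures that the data contain enough solutions to apply this proposition. The result is our main theorem.

**Theorem 4.4** (Pairs identify the latent space and the posteriors). *Assume (A1)–(A3). Every optimal model has $\hat n\ge n$. If $\hat n=n$, then $\hat H(k)\ge H(k)$ for all $k$. If $\hat H=H$, then there is an invertible affine map $T$ such that*

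$$\hat{\mathcal Z}=T(\mathcal Z),\qquad Q(\cdot\mid x)=T_*P(\cdot\mid x)\quad\text{for almost every }x.$$

The true model is optimal. Hence the optimal models with the lexicographically smallest $(\hat H(1),\hat H(2),\dots)$ are exactly those that recover the truth up to an affine map. Neither the dimension, the topology nor the base measure of the latent space has to be supplied. Once the posteriors are known, they determine the prior, and (3) determines $s$.

**Corollary 4.5** (Recovery up to a rotation). *Assume (A2) and (A3). Let the true and the predicted posteriors be log-polynomial of the same degree $L$ on $\mathcal S^{D-1}$. Then every optimal model satisfies $Q(\cdot\mid x)=R_*P(\cdot\mid x)$ almost surely, for one orthogonal matrix $R$. In the vMF case this means*

$$\hat\mu(x)=R\mu(x),\qquad\hat\kappa(x)=\kappa(x).$$

The conclusion also survives a small excess loss.

**Corollary 4.6** (Stability). *In the vMF case of Corollary 4.5, fix $M$, $K$ and $\delta>0$. There is an $\varepsilon>0$ with the following property. If $\hat\kappa\le K$, $1/K\le\hat s\le K$ and $\mathcal L_M\le\min\mathcal L_M+\varepsilon$, then $P(\|\hat\eta(x)-R\eta(x)\|>\delta)<\delta$ for some orthogonal $R$.*

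### 4.3 Exactly $D+2$ Classes Are Needed

Positives are often defined as members of the same class. Such positives violate (A3) severely, since they probe only finitely many functions of the latent. We now show that very few functions are enough.

A *label map* is a continuous map $f$ from $\mathcal S^{D-1}$ to the open probability simplex on $C$ classes. The anchor receives class $c$ with probability $f_c(z)$, and the positive is drawn from that class. This gives

$$s(z,z')=\sum_{c=1}^C\frac{f_c(z)f_c(z')}{\pi_c},\qquad \pi_c=\int f_c\,d\pi. \tag{8}$$

Through their first $C-1$ coordinates, the label maps form an open subset of the space of continuous maps $\mathcal S^{D-1}\to\mathbb R^{C-1}$. Call a subset *negligible* if it lies in a countable union of sets $\Lambda^{-1}(E)$. Here $\Lambda$ is a continuous linear map onto a Euclidean space, and $E$ is closed and Lebesgue-null. Negligible sets are meagre. They also have probability zero under any uniformly convergent random expansion in all spherical harmonics whose coefficients are independent and have densities.

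**Theorem 4.7** (Sharp threshold). *Let the true and the predicted posteriors be vMF on $\mathcal S^{D-1}$. Assume (A2), and let $s$ be given by (8).*

*(a) Let $C\ge D+2$. There is a negligible set of label maps, depending only on $C$ and $D$, outside which every optimal model has $\hat\mu=R\mu$ and $\hat\kappa=\kappa$ almost surely, for one orthogonal $R$.*

*(b) Let $C\le D+1$. For every label map and every $K$, there is a minimizer of both losses with $\hat\kappa(x)>K$ for all $x$.*

Below the threshold, a perfectly trained model can therefore be arbitrarily overconfident. At the threshold, the class probabilities of the inputs trace out a hypersurface, and its shape generically determines the posteriors. Ten classes, as in CIFAR-10, support latent dimensions up to $D=8$.

### 4.4 Gaussian Embeddings

The same method applies to diagonal Gaussians, with heat equations in place of the Helmholtz equation. The non-compact latent space leaves room for one more ambiguity.

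**Proposition 4.8** (Diagonal Gaussians). *Let the true and the predicted posteriors be Gaussians on $\mathbb R^D$ with means $\mu,\hat\mu$ and diagonal variances $v,\hat v$. Suppose that $(\mu(x),v(x))$ has a density, that $s$ and $\hat s$ are bounded, and that (A3) holds for all $\pi$-integrable $\phi$. Then, after a permutation of coordinates, every optimal model satisfies*

$$\mu_i(x)=a_i\hat\mu_i(x)+b_i,\qquad v_i(x)=a_i^2\hat v_i(x)+c_i$$

*almost surely, with constants $a_i\ne0$, $b_i$ and $c_i$.*

The individual factors and the ranking of their uncertainties are thus recovered, even when the factors are dependent. The offsets cannot be removed. If all variances exceed some $c>0$, we may subtract $c$ from them and convolve $s$ with $\mathcal N(0,c\,\mathrm{Id})$ in both arguments, which leaves $h$ unchanged.

## 5. Discussion

**The Ambiguity Has to Vary.** Assumption (A2) cannot simply be dropped. Let $\mu(x)$ be uniform, let $\kappa(x)\equiv\kappa$, and let the positives be vMF. Convolution with a vMF kernel multiplies spherical harmonics of degree $\ell$ by a factor $\lambda_\ell(\kappa)>0$, which is a ratio of Bessel functions and increases with $\kappa$. For $\hat\kappa>\kappa$, take the critic with multipliers $\lambda_\ell(\kappa_{\rm pos})\lambda_\ell(\kappa)^2/\lambda_\ell(\hat\kappa)^2$. By dominated convergence it tends uniformly to $s$ as $\hat\kappa\downarrow\kappa$, so it is positive for $\hat\kappa$ near $\kappa$. With $\hat\mu=\mu$, it reproduces the expected positivities with the wrong uncertainty.

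**Limitations.** The results concern population losses with exact expectations. They do not address optimization or the bias caused by finitely many Monte-Carlo samples, and Corollary 4.6 gives no rate. The true posteriors must lie in one of our families, and (A2) becomes more demanding as the family grows. Theorem 4.4 makes no claim about the encoder of a model that is larger than the truth. We have proved the sharp threshold only for vMF posteriors.

## 6. Conclusion

Ambiguous inputs are usually treated as an obstacle to identifiability. We have shown that they can be its source. Posteriors of varying sharpness obey linear relations that no critic can alter, and these relations determine the latent space, its coordinates and the uncertainty of each input. For vMF embeddings, they replace the assumptions of a uniform prior, isotropic positives and a known temperature.

## A. Proofs

We use two standard facts throughout. A nonzero analytic function on a connected open set vanishes only on a null set. A compactly supported signed measure is determined by its Laplace transform. The *$k$-jet* of a function at a point is its Taylor polynomial of degree $k$ there.

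### A.1 Proof of Proposition 4.1

Write $r(x,y)=h(\eta(x),\eta(y))>0$. Shuffle the positive and the negatives into candidates $y_0,\dots,y_M$. Given $x$ and the candidates, the positive is $y_i$ with probability $r(x,y_i)/\sum_jr(x,y_j)$. The loss $\mathcal L_M$ is the expected cross-entropy between this distribution and $S(x,y_i)/\sum_jS(x,y_j)$. It is minimal exactly when the two agree almost surely, as they do for the true model.

Since $r>0$, the joint law of $x$ and the candidates is equivalent to the product law. Agreement therefore means that $S(x,y_0)/r(x,y_0)=S(x,y_1)/r(x,y_1)$ almost everywhere. By Fubini's theorem, this is (6).

For $\mathcal L_\infty$, put $\bar Q=\mathbb E\,Q(\cdot\mid x)$ and

$$\tilde s(z,z')=\frac{\hat s(z,z')}{\int\hat s(z,z'')\,\bar Q(dz'')}.$$

The fraction in (5) lies between two positive constants. By the law of large numbers, it converges in probability to $\tilde s(z,z^+)$. Hence $\mathcal L_\infty=-\mathbb E\log\tilde S(x,x^+)$, where $\tilde S$ is the score with critic $\tilde s$. We have $\int\tilde S(x,y)P(dy)=1$. By Gibbs' inequality, the loss is minimal exactly when $\tilde S=r$ almost everywhere. The true model attains this, since it has $\bar Q=\pi$ and $\tilde s=s$. ∎

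### A.2 Proof of Proposition 4.2

Choose $n$ components $G$ of $F$ whose Jacobian determinant is not identically zero. Let $\hat G$ be the corresponding components of $\hat F$. The determinant vanishes only on a null set. Cover the complement by countably many balls $B$ on which $G$ is a diffeomorphism onto its image.

By (A2), $\eta(x)$ almost surely lies in one of these balls. Then $\eta(x)=\psi_B(\hat\eta(x))$, where $\psi_B=(G|_B)^{-1}\circ\hat G$ is analytic on the open set $\hat G^{-1}(G(B))$. If $\hat n<n$, all these maps have null images, which contradicts (A2).

Let $\hat n=n$. By Sard's theorem, the critical values of each $\psi_B$ form a null set. So almost surely $\hat\eta(x)$ lies in one of countably many balls $\hat U$ on which the relevant $\psi_B$ is a diffeomorphism onto its image.

On such a ball, the equation $F\circ\psi_B=\hat F$ holds either everywhere or only on a null set $E$. In the second case, the conditions $\hat\eta(x)\in\hat U$ and $\eta(x)=\psi_B(\hat\eta(x))$ almost surely force $\eta(x)\in\psi_B(E)$. This event has probability zero, so we can discard these balls. The remaining restrictions are the charts. ∎

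### A.3 Proof of Proposition 4.3

The statement is invariant under invertible affine changes of $z$. We choose coordinates in which the unique ellipsoid of minimal volume containing $V$ is the unit ball. Every affine bijection that preserves $V$ preserves this ellipsoid and is therefore orthogonal. We use two observations.

**(i)** *If $Y=(Bz+\beta)^\top\nabla$ is a real affine vector field with $YI\subseteq I$, then $\beta=0$ and $B$ is skew-symmetric.* Let $p\in I$ and $z\in V$. Along the flow line through $z$, the function $p$ is analytic, and all its derivatives $Y^jp(z)$ vanish. So the flow preserves $V$, and it consists of orthogonal maps.

**(ii)** *An array $t_{ijk}$ that is symmetric in $(i,j)$ and skew in $(j,k)$ is zero.* Indeed,
$$t_{ijk}=-t_{ikj}=-t_{kij}=t_{kji}=t_{jki}=-t_{jik}=-t_{ijk}.$$

Call $X=a(\eta)^\top\partial+b(\eta)$, with analytic coefficients on $U$, a *symmetry* if it maps solutions to solutions. For $z\in V$, the function $e^{\eta^\top z}$ is a solution. Applying $X$ to it shows that

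$$p(z+\partial)\big[a(\eta)^\top z+b(\eta)\big]=0\qquad\text{for all }p\in I,\ z\in V. \tag{9}$$

Let $\mathcal E$ be the space of real analytic pairs $(a,b)$ that satisfy (9). The system has constant coefficients, so $\mathcal E$ is closed under differentiation.

**Step 1: The elements of $\mathcal E$ are polynomials.** Consider the row vectors $p(z+\xi)\,(z^\top,1)\in\mathbb R[\xi]^{n+1}$, indexed by $p\in I$ and $z\in V$. Let $\mathfrak a$ be the ideal generated by the determinants of all choices of $n+1$ such rows. Multiplying the corresponding equations (9) by the adjugate matrix gives $q(\partial)(a,b)=0$ for every $q\in\mathfrak a$.

Let $\xi\in\mathbb C^n$ be a common zero of $\mathfrak a$. At $\xi$, the rows do not span $\mathbb C^{n+1}$. Hence there is a nonzero complex affine function $\ell$ such that $\ell(z)\,p(z+\xi)=0$ for all $z\in V$ and $p\in I$. Thus $|\ell|^2\,|p(\cdot+\xi)|^2\in I$, where both factors are real polynomials in $z$. Since $V$ lies in no hyperplane, $|\ell|^2\notin I$. As $I$ is prime, $p(\cdot+\xi)$ vanishes on $V$.

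Translation by $\xi$ therefore preserves $I+iI$. Iterating gives $p(z+k\xi)=0$ for all $k\in\mathbb N$ and $z\in V$. This is a polynomial identity in $k$, so $\xi^\top\nabla p$ vanishes on $V$. The constant vector fields $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ thus preserve $I$, and (i) gives $\xi=0$.

By the Nullstellensatz, a power of each $\xi_i$ lies in $\mathfrak a\otimes\mathbb C$. Hence a power of each $\partial_i$ annihilates $(a,b)$. Since $U$ is connected, $(a,b)$ is a polynomial.

**Step 2: For $(a,b)\in\mathcal E$, $b$ is constant and $da$ is a constant skew matrix.** First let $(a,b)$ be affine, and write
$$a(\eta)^\top z+b(\eta)=\eta^\top(Bz+\beta)+\ell(z).$$
Since $p(z)=0$ on $V$, equation (9) becomes $\nabla p(z)^\top(Bz+\beta)=0$ on $V$. By (i), $\beta=0$ and $B$ is skew, as claimed.

If some element of $\mathcal E$ had degree at least two, differentiation would produce an element of degree exactly two. Its first derivatives are affine elements of $\mathcal E$. Hence $\partial_i\partial_jb=0$, and $\partial_i\partial_ja_k$ is skew in $(j,k)$. By (ii), all its second derivatives vanish, which is a contradiction.

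**Step 3: The chart is affine.** Differentiation in $\hat\eta_i$ preserves the solutions for the second family. So $\Psi^{-1}\partial_i\Psi$ is a symmetry. Its coefficients are
$$a=(\partial_i\psi)\circ\psi^{-1},\qquad b=(\partial_i\log w)\circ\psi^{-1}.$$
By Step 2, $\log w$ is affine, and $\partial_i\psi=B_i\psi+a_i$ with constant vectors $a_i$ and skew matrices $B_i$. The array
$$(\partial_k\psi)^\top\partial_i\partial_j\psi=(\partial_k\psi)^\top B_i\,\partial_j\psi$$
is symmetric in $(i,j)$ and skew in $(j,k)$, so it vanishes. The vectors $\partial_k\psi$ form a basis, so $\psi$ is affine.

Write $\psi(\hat\eta)=G\hat\eta+g$ and $w=w_0e^{\gamma^\top\hat\eta}$, and put $Tz=G^\top z+\gamma$. On $\hat U$, the definition of $w$ gives

$$\hat A(\hat\eta)=w_0\int e^{\hat\eta^\top Tz}\,e^{g^\top z}\,\nu(dz).$$

Hence $\hat\nu=T_*(w_0e^{g^\top z}\nu)$. Tilting both sides by $\hat\eta$ and normalizing gives $\hat P_{\hat\eta}=T_*P_{G\hat\eta+g}$. ∎

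### A.4 Proof of Theorem 4.4

**Anchors.** Let $\mathcal X_0$ be the set of $x$ for which (6) holds for almost every $y$. It has probability one. Choose $x_1,x_2,\ldots\in\mathcal X_0$ such that the points $\eta(x_j)$ are dense in $\eta(\mathcal X_0)$. By (A2), their closure has positive Lebesgue measure. Put

$$F_j=h(\eta(x_j),\cdot),\qquad \hat F_j=\hat h(\hat\eta(x_j),\cdot)/\omega(x_j). \tag{10}$$

Then $F_j(\eta(y))=\hat F_j(\hat\eta(y))$ for all $j$, almost surely. Both functions are posterior means. In particular, $F_j(\eta)=\int g_j\,dP_\eta$, where $g_j(z')=\int s(z,z')\,P_{\eta(x_j)}(dz)$ lies in $L^1(\nu)$. So $u_j=AF_j$ and $\hat u_j=\hat A\hat F_j$ are solutions for their respective families.

We claim that

$$\phi\text{ is continuous on }\mathcal Z\ \text{ and }\int g_j\phi\,d\nu=0\text{ for all }j\quad\Longrightarrow\quad\phi=0. \tag{11}$$

Under this hypothesis, the analytic function $\eta\mapsto\iint e^{\eta^\top z}s(z,z')\phi(z')\,\nu(dz)\nu(dz')$ vanishes on the closure of the $\eta(x_j)$, and hence everywhere. Thus $\int s(z,z')\phi(z')\,\nu(dz')=0$ for almost every $z$. Applying (A3) to the bounded function $\phi\cdot d\nu/d\pi$ proves (11).

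Taking $\phi=p_\eta-p_{\eta'}$ in (11) shows that $F=(F_j)_j$ is injective. Taking $\phi(z)=v^\top(z-\mathbb E_{P_\eta}z)\,p_\eta(z)$ shows that $F$ is an immersion. Both steps use that $\mathcal Z$ lies in no hyperplane. Proposition 4.2 now gives $\hat n\ge n$.

**Jets.** Let $\hat n=n$ and fix one chart $\psi$. Then $\Psi u_j=\hat u_j$ for all $j$.

The linear functionals on $k$-jets at $\eta$ are the maps $u\mapsto p(\partial)u(\eta)$ with $\deg p\le k$. Let $J^k_\eta$ be the space of jets annihilated by those with $p\in I$. It has dimension $H(k)$. An analytic function is a solution exactly when all its jets lie in these spaces.

The jets of the $u_j$ span $J^k_\eta$. Indeed, if $p(\partial)u_j(\eta)=0$ for all $j$, then (11) with $\phi=p(z)e^{\eta^\top z}$ gives $p\in I$.

The map $\Psi$ induces a linear isomorphism from all $k$-jets at $\psi(\hat\eta)$ to all $k$-jets at $\hat\eta$. Since $\Psi u_j=\hat u_j$, it maps $J^k_{\psi(\hat\eta)}$ into $\hat J^k_{\hat\eta}$. This proves $H(k)\le\hat H(k)$.

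**Conclusion.** If $\hat H=H$, all these inclusions are equalities, so $\Psi$ is a bijection between solutions. By Proposition 4.3, $\psi$ is affine and $\hat P_{\hat\eta}=T_*P_{\psi(\hat\eta)}$. Comparing supports gives $\hat{\mathcal Z}=T(\mathcal Z)$.

By analyticity, $F\circ\psi=\hat F$ holds on all of $\mathbb R^n$. Therefore $F(\eta(y))=F(\psi(\hat\eta(y)))$ almost surely. As $F$ is injective, $\eta(y)=\psi(\hat\eta(y))$, and so $Q(\cdot\mid y)=T_*P_{\eta(y)}$. ∎

### A.5 Proof of Corollary 4.5

The two families coincide, so Theorem 4.4 gives an affine bijection $T$ of $t(\mathcal S^{D-1})$. Let $\chi=t^{-1}\circ T\circ t$. Let $\mathcal P_L$ be the space of polynomial functions of degree at most $L$ on the sphere. Composition with $\chi$ preserves $\mathcal P_L$. In particular, each coordinate $\chi_i$ and its power $\chi_i^L$ lie in $\mathcal P_L$.

A nonzero polynomial has the least degree among those that agree with it on the sphere exactly when its leading form is not divisible by $\|z\|^2$. For $D\ge2$, the form $\|z\|^2$ is irreducible over $\mathbb R$. So if $\chi_i$ has least degree $d$, then $\chi_i^L$ has least degree $Ld$. This forces $d\le1$. Thus $\chi$ is an affine bijection of the sphere, that is, an orthogonal map $R$. For vMF posteriors, $R_*P_\eta=P_{R\eta}$. ∎

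### A.6 Proof of Corollary 4.6

Suppose the claim fails along a sequence of models $(\hat\eta_t,\hat s_t)$ whose losses tend to the minimum. Pass to a subsequence along which $\hat s_t\to\hat s$ weak-$*$ in $L^\infty$ and the laws $\gamma_t$ of $(\eta(x),\hat\eta_t(x))$ converge weakly to some $\gamma$.

The functions $p_{\hat\eta}\otimes p_{\hat\eta'}$ with $\|\hat\eta\|,\|\hat\eta'\|\le K$ form a compact subset of $L^1$. So $\hat h_t\to\hat h$ uniformly on this range, with all values in $[1/K,K]$. The integrands in (4) are therefore bounded, continuous and uniformly convergent.

They are integrated against the probability measures $h\cdot\gamma_t^{\otimes(M+2)}$, where $h$ is evaluated at the true parameters of the anchor and the positive. These measures converge weakly to $h\cdot\gamma^{\otimes(M+2)}$, because $h$ is continuous and the limit also has total mass one.

Now consider the process with inputs $(\eta,\hat\eta)\sim\gamma$, posteriors $P_\eta$ and the same $s$. It satisfies (A1)–(A3) and has the same minimal loss. The encoder $(\eta,\hat\eta)\mapsto\hat\eta$ with critic $\hat s$ attains this minimum. By Corollary 4.5, $\hat\eta=R\eta$ holds $\gamma$-almost surely. Hence $\hat\eta_t(x)-R\eta(x)\to0$ in probability, which is a contradiction. ∎

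### A.7 Proof of Theorem 4.7

We first record an elimination lemma. It is a special case of the fact that the characteristic variety of a submodule lies in that of the ambient module (Hotta et al., 2008). We include the short proof.

**Lemma A.1.** *Let $L$ be a second-order differential operator, and let $n_1,\dots,n_k$ be functions, all analytic near a point. Then there are an integer $m\ge1$ and analytic differential operators $W,B_1,\dots,B_k$ near that point such that $W-L^m$ has order less than $2m$ and*

$$W\Big(\sum_jn_jv_j\Big)=\sum_jB_jLv_j\qquad\text{for all smooth }v_1,\dots,v_k.$$

*Proof.* Let $\mathcal D$ be the ring of germs of analytic differential operators at the point, and let $\mathcal D_r$ consist of those of order at most $r$. The graded ring $\operatorname{gr}\mathcal D$ is a polynomial ring over the convergent power series, so it is Noetherian. Put $\mathcal M=(\mathcal D/\mathcal DL)^k$. Let $\mathcal M_r$ be the image of $\mathcal D_r^k$, and let $e=(n_1,\dots,n_k)\in\mathcal M_0$.

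The module $\operatorname{gr}\mathcal M$ is finitely generated. Hence so is its graded submodule $\bigoplus_r(\mathcal De\cap\mathcal M_r)/(\mathcal De\cap\mathcal M_{r-1})$. Choose homogeneous generators represented by elements $R_ie$, and let $d$ be the largest order of the $R_i$. Subtracting leading terms and inducting on $r$ gives
$$\mathcal De\cap\mathcal M_r\subseteq\mathcal D_{r+d}\,e.$$

For $B\in\mathcal D_r$ we have $LB=BL+[L,B]$, with $[L,B]\in\mathcal D_{r+1}$. Hence $L\mathcal M_r\subseteq\mathcal M_{r+1}$, and so $L^me\in\mathcal M_m$. It follows that $L^me=R'e$ for some $R'\in\mathcal D_{m+d}$. Take $m=d+1$ and $W=L^m-R'$. Then $R'$ has order less than $2m$. Moreover $We=0$, which means that $W\circ n_j\in\mathcal DL$ for every $j$. ∎

**Proof of (a).** Put $k=D+1\le C-1$, $F_c(\eta)=\int f_c\,dP_\eta$ and $F=(F_1,\dots,F_k)$. Every vMF posterior mean is annihilated by

$$\mathcal Gu=A^{-1}(\Delta-1)(Au)=\Delta u+2\,\nabla\log A^\top\nabla u.$$

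We call functions with $\mathcal Gu=0$ *harmonic*.

**Step 1: The negligible set.** We exclude the label maps with linearly dependent $f_1,\dots,f_C$, and those for which $dF(0)$ has rank less than $D$. The first condition forces $\det\big(f_c(z_i)-f_c(z_0)\big)_{c,i\le C-1}=0$ for fixed distinct points $z_0,\dots,z_{C-1}$. The second is a proper algebraic condition on the first moments of $f_1,\dots,f_k$. Both sets are negligible.

Next fix $\eta_0\in\mathbb Q^D$ and $N\ge3$. Let $\mathcal J$ be the space of $N$-jets at $\eta_0$ of $\mathbb R^k$-valued maps $u$ for which $\mathcal Gu$ has zero $(N-2)$-jet. The linear map that sends $f$ to the $N$-jet of $F$ at $\eta_0$ is onto $\mathcal J$. This follows from the spanning argument in A.4, with all continuous functions in place of the $g_j$, because $I$ is generated by $\|z\|^2-1$.

Let $\mathcal Y$ be the set of pairs $(\varphi,\hat F)$ such that:

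- $\varphi$ is the $N$-jet at $\eta_0$ of a local diffeomorphism of $\mathbb R^D$;
- $\hat F$ is the $N$-jet at $\varphi(\eta_0)$ of an $\mathbb R^k$-valued map, and $\mathcal G\hat F$ has zero $(N-2)$-jet there;
- the $N$-jet of $\hat F\circ\varphi$ lies in $\mathcal J$.

In Taylor coordinates, $\mathcal Y$ is a real analytic subset of an open subset of a Euclidean space. Every such set is a countable union of smooth submanifolds (Łojasiewicz, 1965). On each of these, consider the map $(\varphi,\hat F)\mapsto\hat F\circ\varphi\in\mathcal J$. By Sard's theorem, its critical values form a $\sigma$-compact null set.

We exclude every $f$ for which the jet of $F$ is such a critical value, for some $\eta_0$, some $N$ and some submanifold. The union of all excluded sets is negligible.

**Step 2: Charts.** Take a label map that has not been excluded, and an optimal model. By (8),
$$h(\eta,\eta')=\sum_cF_c(\eta)F_c(\eta')/\pi_c.$$
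Choose anchors $x_j$ as in A.4. The $F_c$ are linearly independent analytic functions, so the vectors $(F_c(\eta(x_j)))_{c\le C}$ span $\mathbb R^C$. Each $F_c$ is thus a finite linear combination of the functions $h(\eta(x_j),\cdot)$.

The same combinations of the model's functions in (10) define a harmonic map $\hat F:\mathbb R^D\to\mathbb R^k$ with $F(\eta(y))=\hat F(\hat\eta(y))$ almost surely. Proposition 4.2 applies. Fix a chart $\psi:\hat U\to U$ and put $\varphi=\psi^{-1}$, so that $F=\hat F\circ\varphi$ on $U$.

Define an operator $L$ on $U$ by $L(u\circ\varphi)=(\mathcal Gu)\circ\varphi$. It has no zeroth-order term, and its principal symbol $q(\eta,\xi)$ is positive definite in $\xi$. We have $LF=0=\mathcal GF$.

**Step 3: The symbol $q$ is a multiple of $\|\xi\|^2$.** Fix $\eta_0\in U\cap\mathbb Q^D$. The map $F$ is an immersion into $\mathbb R^{D+1}$. So near $\eta_0$ there is an analytic normal vector $\mathbf n=(n_1,\dots,n_k)$ with $\mathbf n^\top dF=0$. We normalize it so that one component, say $n_k$, is identically $1$. It also satisfies $\mathbf n^\top(d\hat F\circ\varphi)=0$.

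Apply Lemma A.1 to $L$ and $\mathbf n$. Then choose $N$ such that $N-1\ge2m$ and $N-3$ is at least the order of every $B_j$.

The $N$-jets of $(\varphi,\hat F)$ form a point of $\mathcal Y$. By Step 1, it is a regular point on one of the submanifolds. So for every harmonic $\mathbb R^k$-valued map $\dot F$, there is a smooth curve $(\varphi_t,\hat F_t)$ in $\mathcal Y$ through this point along which the jet of $\hat F_t\circ\varphi_t$ has the jet of $\dot F$ as its derivative at $t=0$.

Represent $\varphi_t$ and $\hat F_t$ by their Taylor polynomials, and put $v=(\partial_t\hat F_t|_{t=0})\circ\varphi$. By the chain rule, $\dot F$ and $v+(d\hat F\circ\varphi)\,\partial_t\varphi_t|_{t=0}$ have the same $(N-1)$-jet at $\eta_0$. Multiplying by $\mathbf n^\top$ removes the second summand. Thus

$$\mathbf n^\top\dot F\ \text{ and }\ \mathbf n^\top v\ \text{ have the same $(N-1)$-jet at }\eta_0. \tag{12}$$

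We also have $(\partial^\alpha\mathcal G\hat F_t)(\varphi_t(\eta_0))=0$ for all $|\alpha|\le N-2$ and all $t$. Differentiate this in $t$ for $|\alpha|\le N-3$. The motion of the base point contributes only derivatives of $\mathcal G\hat F_0$ of order at most $N-2$, and these vanish. Hence $Lv$ has zero $(N-3)$-jet at $\eta_0$. Together with (12) and Lemma A.1, this gives

$$W(\mathbf n^\top\dot F)(\eta_0)=W(\mathbf n^\top v)(\eta_0)=\sum_j(B_jLv_j)(\eta_0)=0.$$

Now take $\dot F=(0,\dots,0,e^{\eta^\top z}/A(\eta))$, which is harmonic when $\|z\|=1$. We find that the polynomial

$$z\longmapsto e^{-\eta_0^\top z}\;W\big(e^{\eta^\top z}/A(\eta)\big)\big|_{\eta=\eta_0}$$

vanishes on the sphere. It is therefore divisible by $\|z\|^2-1$. Its leading form is $q(\eta_0,z)^m/A(\eta_0)$, which must then be divisible by $\|z\|^2$. Since $\|z\|^2$ is irreducible, $q(\eta_0,\cdot)$ is a multiple of it. By continuity, $q(\eta,\xi)=\lambda(\eta)\|\xi\|^2$ throughout $U$, with $\lambda>0$.

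**Step 4: Conclusion.** The operator $L-\lambda\mathcal G$ is a vector field that annihilates the immersion $F$, so it is zero. Hence $u$ is harmonic on $U$ exactly when $u\circ\psi$ is harmonic on $\hat U$. Equivalently, $\Psi$ is a bijection between solutions of $\Delta u=u$.

Proposition 4.3 gives an affine bijection $T$ of the sphere, which is an orthogonal map $R$. From $P_{\hat\eta}=R_*P_{\psi(\hat\eta)}$ we get $\psi(\hat\eta)=R^\top\hat\eta$. By analyticity, $\hat F=F\circ R^\top$ on $\mathbb R^D$.

If two charts give $R_1$ and $R_2$, then $dF(0)R_1^\top=dF(0)R_2^\top$. Since $dF(0)$ has rank $D$, we get $R_1=R_2$. All charts therefore give the same $R$, and $\hat\eta(x)=R\eta(x)$ almost surely. ∎

**Proof of (b).** Splitting a class into equal parts does not change (8), so we may assume $C=D+1$. The simplex then has dimension $D$. Let $\mathcal K$ be the convex hull of $f(\mathcal S^{D-1})$. It is a compact subset of the open simplex and contains all the vectors $F(\eta)=\int f\,dP_\eta$.

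Choose a convex body $B$ inside the open simplex with $\mathcal K\subset\operatorname{int}B$. Choose a homeomorphism $\hat f:\mathcal S^{D-1}\to\partial B$, and put $\hat F(\hat\eta)=\int\hat f\,dP_{\hat\eta}$.

As $\kappa\to\infty$, $\hat F(\kappa\mu)\to\hat f(\mu)$ uniformly in $\mu$. So $\hat F$ extends continuously to the closed ball obtained by adding the sphere at infinity, with boundary values $\hat f$. A ball does not retract onto its boundary. Hence $\hat F(\mathbb R^D)\supseteq\operatorname{int}B\supseteq\mathcal K$.

Now precompose $\hat f$ with homeomorphisms of the sphere that converge almost everywhere to a constant map, such as conformal dilations. The densities $p_{\hat\eta}$ with $\|\hat\eta\|\le K$ are uniformly bounded. So on this ball, the resulting maps $\hat F$ converge uniformly to a point of $\partial B$. Fix one of them for which the image of the ball misses $\mathcal K$.

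A continuous map on a $\sigma$-compact metric space has a Borel right inverse on its image. We can therefore choose a measurable encoder with $\hat F(\hat\eta(x))=F(\eta(x))$. It satisfies $\hat\kappa(x)>K$ for all $x$.

Finally, take the critic $\hat s(z,z')=\sum_c\hat f_c(z)\hat f_c(z')/\pi_c$. Then $S(x,y)=h(\eta(x),\eta(y))$. This critic is bounded above and away from zero. It is also already normalized in the sense of A.1, because $\int\hat f_c\,d\bar Q=\pi_c$. So the model minimizes both losses. ∎

### A.8 Proof of Proposition 4.8

Write $\theta=(\mu,v)\in\Theta=\mathbb R^D\times(0,\infty)^D$. The Gaussian mean of a bounded function is analytic in $\theta$ and determines that function almost everywhere. The anchor construction of A.4 therefore goes through with Lebesgue measure in place of $\nu$, and (11) holds for all integrable $\phi$. In particular, $F$ is an injective immersion, and Proposition 4.2 provides charts $\psi$.

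All $F_j$ and $\hat F_j$ are annihilated by the heat operators $\mathcal H_i=\partial_{\mu_i}^2-2\partial_{v_i}$. Conversely, suppose that a differential functional $p(\partial_\mu,\partial_v)|_\theta$ of order at most two annihilates all $F_j$. By (11), it annihilates the Gaussian density at every $z$, and hence the moment generating function. This means
$$p(\xi,\xi_1^2/2,\dots,\xi_D^2/2)=0\qquad\text{for all }\xi.$$
Comparing monomials shows that the functional is a linear combination of the $\mathcal H_i$. Therefore, on each chart and for all smooth $u$,

$$\hat{\mathcal H}_k(u\circ\psi)=\sum_i\lambda_{ki}\,(\mathcal H_iu)\circ\psi, \tag{13}$$

with coefficient functions $\lambda_{ki}$.

The second-order terms of (13) show that the rank-one matrix $\partial_{\hat\mu_k}\psi\,(\partial_{\hat\mu_k}\psi)^\top$ is diagonal and supported on the $\mu$-coordinates. So $\partial_{\hat\mu_k}\psi$ points along a single $\mu$-axis. These axes are distinct because $d\psi$ is invertible, and they are constant because the chart is connected. After a permutation,
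$$\partial_{\hat\mu_k}\mu_i=a_i\delta_{ik},\qquad\partial_{\hat\mu_k}v_i=0,\qquad\lambda_{ki}=a_i^2\delta_{ik},$$
with nonvanishing functions $a_i$.

Taking $u=v_i$ in (13) gives $\partial_{\hat v_k}v_i=a_i^2\delta_{ik}$. Since $v_i$ does not depend on $\hat\mu$, neither does $a_i$. Taking $u=\mu_i$ then gives $\partial_{\hat v_k}\mu_i=0$. So each $a_i$ is constant, and $\psi$ has the stated affine form.

By analyticity, $F\circ\psi=\hat F$ holds on the convex set $\Theta\cap\psi^{-1}(\Theta)$. This set contains every point whose variances are all sufficiently large. Any two charts agree on such points, because $F$ is injective. Hence all charts are restrictions of the same affine map. ∎
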